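\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\prf}{\par\noindent{\bf Proof:} }
\newcommand{\prfof}[1]{\par\noindent{\bf Proof of #1:} }
\newcommand{\eprf}{\ \rule{4pt}{8pt}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\wh}{\widehat}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Second-order asymptotics of the linear programming bounds
for spherical codes and designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best bounds that Delsarte's linear program can give, in a
fixed dimension $n\ge3$, for spherical codes of small distance $\theta$
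and for spherical designs of large strength $k$. We express both through
the Cohn--Elkies sphere packing bound in $\R^{n-1}$. The relative error is
$O(\theta^2)$ for codes and $O(k^{-2})$ for designs of odd strength.

For even strength, $k$ has to be shifted by $\eps_n+o(1)$, where
$\eps_n\in[0,\frac12]$ is a constant. We prove that $\eps_9=\frac7{15}$ and
$\eps_{25}>0$. Using the recent computer-assisted solution of the planar
Cohn--Elkies problem, we also prove that $\eps_3=\frac14$. Thus the best LP
bound for designs on $S^2$ is $\frac{\sqrt3}{2\pi}(k+\frac32)^2+O(1)$ for odd
$k$, and $\frac{\sqrt3}{2\pi}(k+\frac74)^2+o(k)$ for even $k$.
\end{abstract}

\section{Introduction}
A finite subset of the unit sphere $S^{n-1}$ is a spherical code of distance
$\theta$ if its points make angles of at least $\theta$ with each other. It
is a spherical design of strength $k$ if every polynomial of degree at most
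$k$ has the same average over this set as over the sphere. Write
$M(n,\theta)$ for the size of the largest such code, and $N(n,k)$ for the
size of the smallest such design.

Let $P_s$ be the orthogonal polynomials for the weight $(1-t^2)^{(n-3)/2}$,
normalized by $P_s(1)=1$. Delsarte's method \cite{DGS,KL} gives $M\le M_{LP}$
and $N\ge N_{LP}$, where
\begin{align}
M_{LP}(n,\theta)&=\inf\{F(1)/a_0:\ F\le0\mbox{ on }[-1,\cos\theta],\
a_s\ge0\mbox{ for all }s\},\label{codeLP}\\
N_{LP}(n,k)&=\sup\{F(1)/a_0:\ F\ge0\mbox{ on }[-1,1],\
a_s\le0\mbox{ for }s>k\}.\label{designLP}
\end{align}
Here $F=\sum a_sP_s$ runs over polynomials of any degree with
$a_0>0$.\footnote{In \cite{Sam} the condition in (\ref{designLP}) is written
for $s\ge k$. We use the convention of \cite{DGS}. The difference matters at
our level of precision.}

Samorodnitsky \cite{Sam} asked how strong these bounds can be. He estimated
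$M_{LP}$ from below for $n\ge7$ and $N_{LP}$ from above for $n\ge6$, and he
noted that the two estimates look dual to each other. Together with Yudin's
bound \cite{Y}, his result gives $N_{LP}(n,k)=\Theta(k^{n-1})$, with upper and
lower constants whose ratio is exponential in $n$. The same order of growth
was later established for $N(n,k)$ itself \cite{BRV}. In growing dimension,
Salmon, following \cite{O1}, has found the exact exponent of $M_{LP}$ for
fixed $\theta$ \cite{Sal1}, and that of $N_{LP}$ for $k$ proportional to $n$
\cite{Sal2}.

This paper is about fixed dimension. Put $d=n-1$, let $\omega$ be the area
of $S^d$, and let $\wh g(\xi)=\int_{\R^d}g(x)e^{-ix\cdot\xi}dx$. Call a real
continuous radial function $g$ {\it admissible} if $g$ and $\wh g$ are
$O((1+|x|)^{-d-\delta})$ for some $\delta>0$. Cohn and Elkies \cite{CE}
showed that a subset of $\R^d$ with minimal distance $1$ has at most
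\begin{equation}\label{CE}
L_d=\inf\{g(0)/\wh g(0):\ g\mbox{ admissible},\ \wh g\ge0,\ \wh g(0)>0,\
g\le0\mbox{ for }|x|\ge1\}
\end{equation}
points per unit volume.

One expects (\ref{CE}) to be the flat limit of both spherical programs, and
we claim no novelty for this idea. Comparison and limit theorems for packing
bounds appear in \cite{CZ,CS}. The flat counterpart of the design problem is
studied in \cite{CCV}, and planar test functions are carried over to cubature
on $S^2$ in \cite{CY}. Our subject is the term after the leading one, on
which we know of no earlier results. We prove:

\begin{proposition}\label{code}
Fix $n\ge3$. As $\theta\to0$,
\[
M_{LP}(n,\theta)=\omega L_d\,\theta^{-d}\left(1+O(\theta^2)\right).
\]
\end{proposition}

\begin{proposition}\label{design}
Fix $n\ge3$. There is a constant $\eps_n\in[0,\frac12]$ such that, as
$k\to\infty$,
\begin{align*}
N_{LP}(n,k)&=\frac{\omega}{L_d}\left(\frac{k+n/2}{2\pi}\right)^{d}
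\left(1+O(k^{-2})\right)&&\mbox{for odd }k,\\
N_{LP}(n,k)&=\frac{\omega}{L_d}\left(\frac{k+n/2+\eps_n+o(1)}{2\pi}\right)^{d}
&&\mbox{for even }k.
\end{align*}
\end{proposition}

The dependence on parity does occur, in all three dimensions $d\ge2$ in which
(\ref{CE}) has been solved.

\begin{proposition}\label{parity}
$\eps_3=\frac14$, $\ \eps_9=\frac7{15}$, and $\eps_{25}>0$.
\end{proposition}

Proposition~\ref{parity} uses the known optimizers of (\ref{CE}), quoted in
theorem~\ref{magic}. The planar one comes from the computer-assisted preprint
\cite{O2}. It is needed only for the value of $\eps_3$ and the consequences
for $n=3$ below.

\begin{corollary}\label{sphere}
$M_{LP}(3,\theta)=\frac{8\pi}{\sqrt3}\,\theta^{-2}+O(1)$, and
\[
N_{LP}(3,k)=\begin{cases}
\frac{\sqrt3}{2\pi}\left(k+\frac32\right)^2+O(1)&\mbox{for odd }k,\\[3pt]
\frac{\sqrt3}{2\pi}\left(k+\frac74\right)^2+o(k)&\mbox{for even }k.
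\end{cases}
\]
\end{corollary}

This is the case $\omega=4\pi$, $L_2=2/\sqrt3$ of the propositions. The last
two expressions are lower bounds on $N(3,k)$, and no choice of $F$ improves
them beyond the error terms. For comparison, Yudin's bound is
$(0.2724\ldots+o(1))k^2$, while $\frac{\sqrt3}{2\pi}=0.2756\ldots$.

The constant $L_d$ cancels in the product of the two optima. This turns the
duality noted in \cite{Sam} into a formula, similar to the exact duality of
the two programs in the Hamming space \cite{Lev}.

\begin{corollary}\label{duality}
For fixed $n\ge3$, small $\theta$ and large odd $k$,
\[
M_{LP}(n,\theta)\,N_{LP}(n,k)=\omega^2\left(\frac{k+n/2}{2\pi\theta}\right)^d
\left(1+O(\theta^2+k^{-2})\right).
\]
For $n=3,9,25$ this formula is false for even $k$.
\end{corollary}

Here is an informal reason for the parity effect. Near a point of the sphere,
an optimal solution imitates a lattice whose dual is the densest packing. Its
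shortest frequencies correspond to harmonics of degree $k+1$. For even $k$
these harmonics change sign at the antipode. But no translation of the
hexagonal lattice or of $E_8$ changes the signs of all the shortest
frequencies at once. The best average phases are $-\frac12$ and
$-\frac1{15}$, attained at deep holes. (The second value is a theorem of
Serre \cite{Serre}; see also \cite{DMMV}.) The remedy is to move a fraction
$\frac14$, respectively $\frac7{15}$, of the weight to degree $k+2$. To prove
that the linear program detects this obstruction in full, we construct two
new extremal functions, on $\R^2$ and on $\R^8$. We do not know whether
$\eps_n>0$ for every $n$.

Section~\ref{prelim} contains the tools for passing between the sphere and
$\R^d$. Proposition~\ref{code} is proved in section~\ref{seccode},
proposition~\ref{design} in section~\ref{secdesign}, and
proposition~\ref{parity} in sections \ref{secparity} and \ref{secmagic}.

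\section{Preliminaries}\label{prelim}
The letters $C,c$ denote positive constants depending only on $n$. We write
$\br\xi=(1+|\xi|^2)^{1/2}$, and we regard radial functions also as functions
of the radius.

\medskip\noindent{\bf Coefficients}\\
Let $J(x)=(\sin|x|/|x|)^{d-1}$ for $x\in\R^d$, $|x|\le\pi$. For a continuous
$F$ on $[-1,1]$ put
\[
\wh F(s)=\int_{|x|\le\pi}F(\cos|x|)P_s(\cos|x|)J(x)\,dx.
\]
Then $a_s=D_s\wh F(s)/\omega$, where $D_s$ is the dimension of the space of
harmonics of degree $s$. We have $\sum_{s\le k}D_s=O(k^d)$ and $|P_s|\le1$.
In particular $N_{LP}$ is finite.

Both programs keep their values if $F$ is only required to be continuous. In
(\ref{codeLP}) the expansion of such an $F$ converges uniformly, so we may
truncate it and subtract a small constant. In (\ref{designLP}) we convolve
$F$ on the sphere with the normalized kernels $(1+t)^m$. They form an
approximate identity and have nonnegative coefficients.

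\medskip\noindent{\bf Plane waves}\\
Let $u$ be a uniformly random unit vector in $\R^d$, and let
$\Omega(|x|)=\E\,e^{ix\cdot u}$. Since $d\ge2$, the standard estimates
\cite[\S1.71, \S7.33]{Sz} give
\begin{equation}\label{decay}
|\Omega(r)|\le C\min(1,r^{-1/2}),\qquad
|P_s(\cos r)|\le C\min(1,(s\sin r)^{-1/2}).
\end{equation}
Put $\nu_s=s+\frac{n-2}2$, so that $\nu_{k+1}=k+\frac n2$. A coordinate of $u$
has density proportional to $(1-t^2)^{(d-3)/2}$. Hence the Dirichlet--Mehler
formula \cite[18.10.1]{DLMF} says that for $r=|x|<\pi$,
\begin{equation}\label{mehler}
P_s(\cos r)=\E\,e^{i\nu_sx\cdot u}b_u(x),\qquad
b_u(x)=\left(\frac r{\sin r}\right)^{d-2}
\left(\frac{2\cos(x\cdot u)-2\cos r}{r^2-(x\cdot u)^2}\right)^{\frac{d-3}2}.
\end{equation}
The last quotient is an entire function of $r^2$ and $(x\cdot u)^2$, equal to
$1$ at the origin. So $b_u$ is smooth and even near $0$, and $b_u(0)=1$. Note
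that $b_u$ does not depend on $s$.

For odd $d$, positive definite functions on $\R^d$ supported in $|x|\le\pi$
are known to remain positive definite on $S^d$ \cite{NM}. The next lemma
inserts a cutoff, and works in both directions for every $d\ge2$.

\begin{lemma}\label{cutoff}
There is a radial function $\chi\in C^2(\R^d)$, supported in $|x|<1$, with
$\chi(0)=1$ and $0\le\chi\le J$ there, such that the functions
$\Phi_s(x)=\chi(x)P_s(\cos|x|)$ satisfy the following for all $s\ge0$.
\begin{enumerate}
\item[(a)] $(2\pi)^{-d}\wh\Phi_s$ is the density of a random vector
$\nu_su+\eta$, where the conditional density of $\eta$ given $u$ is at most
$C\br\eta^{-d-3}$.
\item[(b)] $|\Phi_s(x)-\Omega(\nu_s|x|)|\le C|x|^2$ for all $x$.
\end{enumerate}
\end{lemma}
\prf
The function $m(x)=(1+|x|)e^{-|x|}$ is $C^2$, and $\wh m=c\br\xi^{-d-3}$. Let
$\gamma$ be the convolution square of a smooth nonnegative radial bump, with
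$\gamma(0)=1$ and with support in $|x|\le\frac18$. Then $0\le\gamma\le1$ and
$\wh\gamma\ge0$. Put $\chi_0=m\gamma$. The ratio $\br{\xi-\eta}/\br\xi$ lies
between $(2\br\eta)^{-1}$ and $2\br\eta$. Therefore
\[
\wh\chi_0(\xi)\asymp\br\xi^{-d-3},\qquad
|\wh{m\zeta}(\xi)|\le C\br\xi^{-d-3}\int\br\eta^{d+3}|\wh\zeta(\eta)|\,d\eta
\quad\mbox{for }\zeta\in C_c^\infty .
\]
Take $\zeta(x)=\gamma(x)(b_u(\delta x)-1)$. It is real and even, and it tends
to $0$ in $C_c^\infty$ as $\delta\to0$, uniformly in $u$. So for a small fixed
$\delta$ the function $\chi(x)=\chi_0(x/\delta)$ satisfies
$0\le\wh{\chi b_u}\le C\br\xi^{-d-3}$. Since $\chi b_u(0)=1$, (a) follows from
(\ref{mehler}). Part (b) follows from $|\chi b_u-1|\le C|x|^2$. Finally,
$\chi_0\le1-c|x|^2$ on its support, so $\chi\le J$ if $\delta$ is small.
\eprf

For an admissible $f$, define a continuous function $Tf$ on $[-1,1]$ by
$Tf(\cos|x|)=\chi(x)f(x)/J(x)$, with value $0$ for $1\le|x|\le\pi$. Then
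$Tf(1)=f(0)$ and
\begin{equation}\label{T}
\wh{Tf}(s)=\int f\,\Phi_s=\E\,\wh f(\nu_su+\eta).
\end{equation}
The next lemma will be used to correct small violations of the constraints.

\begin{lemma}\label{repair}
There is an admissible $q\ge0$ with $\int|x|^2q<\infty$ and
$\wh q(\xi)=-\br\xi^{-d-3}$ for $|\xi|\ge\frac18$. Put $q_k(x)=k^dq(kx)$ and
$Q_k=Tq_k$. For large $k$,
\[
Q_k\ge0,\qquad \wh Q_k(0)\le C,\qquad
\wh Q_k(s)\le-c\,(k/s)^{d+3}\quad\mbox{for all }s>k.
\]
\end{lemma}
\prf
Let $q$ be a positive multiple of $A\wh\chi_0-m$, with $A$ large. By
(\ref{T}), $\wh Q_k(s)=\E\,\wh q((\nu_su+\eta)/k)$. For $s>k$, the event
$|\nu_su+\eta|\le k/8$ has probability at most $Ck^ds^{-d-3}$, and outside it
the integrand is negative. The event $|\eta|\le k/2$ has probability at least
$\frac12$, and on it the integrand is at most $-c(k/s)^{d+3}$. This dominates
for large $k$.
\eprf

\noindent{\bf The solved cases}
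\begin{theorem}[\cite{O2,V,CKMRV}]\label{magic}
For $d=2,8,24$, let $\Gamma$ be the hexagonal, $E_8$ or Leech lattice, scaled
to have minimal length $1$. Then $L_d$ equals the number of points of $\Gamma$
per unit volume, and (\ref{CE}) is attained by a radial Schwartz function.
Every zero $r>1$ of this function satisfies
\[
r^2\in\{0,1,3,4,7,9\}+12\mathbb Z\quad(d=2),\qquad
r^2\in\mathbb Z\quad(d=8),\qquad 2r^2\in\mathbb Z\quad(d=24).
\]
\end{theorem}

\section{The asymptotics of $M_{LP}(n,\theta)$}\label{seccode}
\prfof{proposition~\ref{code}}
We compare two suprema. The number $\omega/M_{LP}$ is the supremum of
$\wh F(0)$ over feasible $F$ with $F(1)=1$. The number $\theta^d/L_d$ is the
supremum of $\wh g(0)$ over admissible $g$ with $g(0)=1$, $\wh g\ge0$, and
$g\le0$ for $|x|\ge\theta$. Such $F$ and $g$ are bounded by $1$.

Given $g$, let $F=Tg$. It is nonpositive on $[-1,\cos\theta]$, and its
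coefficients are nonnegative by (\ref{T}). Since $0\le1-\chi\le C|x|^2$ and
$g\le0$ for $|x|\ge\theta$,
\[
\wh F(0)=\wh g(0)-\int(1-\chi)g\ \ge\ \wh g(0)-C\theta^{d+2}.
\]
Given a feasible polynomial $F$, let $g=\chi(x)F(\cos|x|)=\sum a_s\Phi_s$. It
is nonpositive for $|x|\ge\theta$. By lemma~\ref{cutoff}(a) it is admissible
and $\wh g\ge0$. Since $0\le J-\chi\le C|x|^2$,
\[
\wh g(0)=\wh F(0)-\int_{|x|\le\pi}(J-\chi)F(\cos|x|)\,dx
\ \ge\ \wh F(0)-C\theta^{d+2}.
\]
Therefore $\omega/M_{LP}=\theta^d/L_d+O(\theta^{d+2})$.
\eprf

\section{The asymptotics of $N_{LP}(n,k)$}\label{secdesign}
We compare (\ref{designLP}) with a flat program that has one function for
each pole of the sphere. Call a pair $(f,h)$ of nonnegative admissible
functions {\it $(a,b)$-feasible} if
\[
\wh f+\wh h\le0\ \mbox{ for }|\xi|\ge a,\qquad
\wh f-\wh h\le0\ \mbox{ for }|\xi|\ge b.
\]
Its {\it mass} is $\int(f+h)$ and its {\it second moment} is
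$\int|x|^2(f+h)$. Let $W(a,b)$ be the supremum of $f(0)$ over feasible pairs
of mass $1$. It is homogeneous of degree $d$.

Put $V=(2\pi)^{-d}/L_d$. Taking $g=\wh f$ in (\ref{CE}), we see that $V$ is
the supremum of $f(0)/\wh f(0)$ over nonzero admissible $f\ge0$ with
$\wh f\le0$ for $|\xi|\ge1$. Choosing $h=0$ for the lower bound, and
considering $f+h$ for the upper bound, we get
\begin{equation}\label{trivial}
V\min(a,b)^d\le W(a,b)\le Va^d.
\end{equation}
Suppose that $a,b\in[1,2]$, and that a pair violates the constraints only for
$|\xi|\le3$, and by at most $\tau$. Then $(f+C\tau q,h)$ is feasible, so
\begin{equation}\label{almost}
f(0)\le W(a,b)\left(\int(f+h)+C\tau\right).
\end{equation}

The next two lemmas show that nearly optimal solutions are concentrated.
Removing mass far from the poles improves the objective, and by (\ref{decay})
it disturbs the constraints by much less.

\begin{lemma}\label{flatmoment}
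For $a,b\in[1,2]$, the supremum $W(a,b)$ does not change if it is restricted
to pairs of second moment at most $C$.
\end{lemma}
\prf
Let $\varphi=\wh\gamma/\wh\gamma(0)$, with $\gamma$ as in the proof of
lemma~\ref{cutoff}. It is a nonnegative Schwartz function with
$1-\varphi\asymp\min(1,|x|^2)$. Its transform is nonnegative and supported in
$|\xi|\le\frac18$. For a large $R$ put $\varphi_R(x)=\varphi(x/R)$. Take a
feasible pair of mass $1$ with $f(0)\ge(1-R^{-2})W(a,b)$, and let
\[
\mu=\int(f+h)(1-\varphi_R),\qquad
\tau=\int(f+h)(1-\varphi_R)\min(1,|x|^{-1/2}).
\]
The transforms of $(f\pm h)\varphi_R$ are nonpositive for $|\xi|\ge3$. By
(\ref{decay}), for $|\xi|\ge1$ they differ from those of $f\pm h$ by at most
$C\tau$. So (\ref{almost}) gives $1-R^{-2}\le1-\mu+C_1\tau$. Splitting the
integral $\tau$ at a large constant radius, we have $C_1\tau\le\mu/2+CR^{-2}$.
Hence $\tau\le\mu\le CR^{-2}$.

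The pair $(f\varphi_R+C\tau q,\,h\varphi_R)$ is feasible, has mass
$1+O(R^{-2})$, and its value at $0$ is at least $f(0)$. Its second moment is
at most $C$, because $|x|^2\varphi_R\le CR^2(1-\varphi_R)$. Normalize it and
let $R\to\infty$.
\eprf

\begin{lemma}\label{spheremoment}
Let $k$ be large, and let $F$ be feasible for (\ref{designLP}), with
$\wh F(0)=1$ and $\omega F(1)\ge(1-k^{-2})N_{LP}(n,k)$. Then
\[
\int_{|x|\le\pi/2}|x|^2\big(F(\cos|x|)+F(-\cos|x|)\big)\,dx\le Ck^{-2}.
\]
\end{lemma}
\prf
Let $\mu=\int_{|x|\le\pi}F(\cos|x|)\sin^2|x|\,J(x)\,dx$. Let $\tau$ be the
same integral with the additional factor $\min(1,(k\sin|x|)^{-1/2})$.

The polynomial $t^2P_s$ is a nonnegative combination of $P_{s-2},P_s,P_{s+2}$.
So $\wh{t^2F}(s)\le0$ for $s\ge k+3$. For $s=k+1,k+2$ we have
$\wh{t^2F}(s)\le C\tau$, by (\ref{decay}). Thus $t^2F+C\tau Q_k$ is feasible,
and its value at $1$ is at least $F(1)$. It follows that
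$1-k^{-2}\le1-\mu+C_1\tau$. Splitting the integral where $k\sin|x|$ equals a
large constant, we have $C_1\tau\le\mu/2+Ck^{-2}$. Hence $\mu\le Ck^{-2}$,
which implies the claim.
\eprf

\begin{lemma}\label{reduction}
Let $a$ and $b$ be the values of $\nu_s$ at the least even and the least odd
$s>k$, respectively. Then $N_{LP}(n,k)=\omega W(a,b)\,(1+O(k^{-2}))$.
\end{lemma}
\prf
Let $k$ be large, so that $a,b\in[k,2k]$.

By lemma~\ref{flatmoment} and scaling, $W(a,b)$ is approached by pairs of mass
$1$ and second moment at most $Ck^{-2}$. For such a pair let
$F(t)=Tf(t)+Th(-t)$. Then $F\ge0$, $F(1)=f(0)$, $\wh F(0)\le1$, and
\[
\wh F(s)=\int\big(f+(-1)^sh\big)\Phi_s.
\]
By lemma~\ref{cutoff}(b), this equals
$\wh f(\nu_s)+(-1)^s\wh h(\nu_s)+O(k^{-2})$, which is at most $Ck^{-2}$ for
$s>k$. The functions $\wh f\pm\wh h$ are at most $1$, and they are nonpositive
for $|\xi|\ge2k$. So for $s\ge4k$, lemma~\ref{cutoff}(a) gives
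$\wh F(s)\le Ck^ds^{-d-3}$. Together, $\wh F(s)\le Ck^{-2}(k/s)^{d+3}$ for all
$s>k$. Hence $F+Ck^{-2}Q_k$ is feasible, and the lower bound follows.

For the upper bound, take a polynomial $F$ as in lemma~\ref{spheremoment}. Put
\[
f(x)=\chi(x)F(\cos|x|),\qquad h(x)=\chi(x)F(-\cos|x|).
\]
This pair has mass at most $1$ and second moment at most $Ck^{-2}$. In
particular, the second radial derivatives of $\wh f$ and $\wh h$ are
$O(k^{-2})$. We have
\[
\wh F(s)=\int_{|x|\le\pi/2}\big(F(\cos|x|)+(-1)^sF(-\cos|x|)\big)
P_s(\cos|x|)J(x)\,dx.
\]
By lemma~\ref{cutoff}(b),
$|P_s(\cos|x|)J(x)-\chi(x)\Omega(\nu_s|x|)|\le C|x|^2$. So
lemma~\ref{spheremoment} gives, uniformly in $s$,
\[
\wh f(\nu_s)+(-1)^s\wh h(\nu_s)=\wh F(s)+O(k^{-2}).
\]
Interpolating between $\nu_s$ and $\nu_{s+2}$, we find that
$\wh f+\wh h\le Ck^{-2}$ on $[a,\infty)$ and $\wh f-\wh h\le Ck^{-2}$ on
$[b,\infty)$.

Next, $f\pm h=\sum(1\pm(-1)^s)a_s\Phi_s$, so $f$ and $h$ are admissible. The
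terms with $s>k$ have nonpositive transforms, and $\sum_{s\le k}|a_s|\le Ck^d$.
So $\wh f\pm\wh h\le Ck^d|\xi|^{-d-3}$ for $|\xi|\ge4k$. Therefore
$(f+Ck^{-2}q_k,h)$ is $(a,b)$-feasible, and $F(1)\le W(a,b)(1+Ck^{-2})$.
\eprf

\prfof{proposition~\ref{design}}
If $k$ is odd, then $a=k+\frac n2<b$. So $W(a,b)=Va^d$ by (\ref{trivial}), and
lemma~\ref{reduction} gives the claim.

If $k$ is even, then $b=k+\frac n2$ and $a=b+1$. Thus $W(a,b)=b^dU(1/b)$, where
$U(t)=W(1+t,1)$. It remains to prove that, for some $\eps_n\in[0,\frac12]$,
\begin{equation}\label{derivative}
U(t)=V\big(1+d\,\eps_nt+o(t)\big)\qquad(t\downarrow0).
\end{equation}
The argument is in the spirit of the marginal value theorem for finite linear
programs \cite{Mills}.

For each $t\in(0,1]$ fix a $(1+t,1)$-feasible pair $(f_t,h_t)$ of mass $1$ and
second moment at most $C$, with $f_t(0)\ge U(t)-t^2$. The functions
$v_t=\wh f_t+\wh h_t$ are bounded in $C^2$. By (\ref{trivial}), the quotient
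$\Delta(t)=(U(t)-V)/t$ is nonnegative and bounded. Choose $t_i\to0$ such that
$\Delta(t_i)\to\limsup_{t\to0}\Delta(t)$ and $v_{t_i}'$ converges uniformly on
$[1,2]$.

Given $i$ and $0<t<t_i$, choose $j>i$ with $t_j\le tt_i$. Average the pairs at
$t_i$ and $t_j$ with weights $p=t/t_i$ and $1-p$. The result satisfies the
second constraint for $|\xi|\ge1$, and the first for $|\xi|\ge2$. For
$r\in[1,2]$ we have $v_{t_i}(r+t_i)\le0$ and $v_{t_j}(r+t_j)\le0$, so Taylor's
formula gives
\[
p\,v_{t_i}(r+t)+(1-p)v_{t_j}(r+t)\le
t(1-p)\big(v_{t_j}'(r)-v_{t_i}'(r)\big)+Ctt_i\le t\delta_i.
\]
Here $\delta_i\to0$, independently of $t$ and $j$. By (\ref{almost}),
\[
U(t)(1+Ct\delta_i)\ge pf_{t_i}(0)+(1-p)f_{t_j}(0)\ge V+t\Delta(t_i)-Ctt_i.
\]
Hence $\liminf\Delta\ge\limsup\Delta$. This proves (\ref{derivative}) with
$\eps_n\ge0$.

Since $\wh f_t\le0$ for $|\xi|\ge1+t$, we have
$V-t^2\le f_t(0)\le V(1+t)^d\wh f_t(0)$. So $\int h_t=O(t)$, and by
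Cauchy--Schwarz $|\wh h_t'|\le\int|x|h_t=O(t^{1/2})$. Now let $p\in[0,1]$ and
$r\ge1$. Combine the first constraint at $r+t$ and the second at $r$, with
weights $p$ and $1-p$. Taylor's formula gives
\begin{equation}\label{edge}
\big(\wh f_t+(2p-1)\wh h_t\big)(r+pt)\le-2p(1-p)\,t\,\wh h_t'(r)+Ct^2
\le Ct^{3/2}.
\end{equation}
Take $p=\frac12$ and apply (\ref{almost}) to $(f_t,0)$ with $a=b=1+t/2$. We get
$f_t(0)\le V(1+t/2)^d(1+Ct^{3/2})$. Therefore $\eps_n\le\frac12$.
\eprf

\section{The constants $\eps_3$, $\eps_9$ and $\eps_{25}$}\label{secparity}
In this section $d\in\{2,8,24\}$. Let $\Gamma$ be as in theorem~\ref{magic},
and let $\kappa$ be the number of its minimal vectors. The lattice
$\Gamma^\perp=\{x:x\cdot\Gamma\subset2\pi\mathbb Z\}$ has $V$ points per unit
volume. For admissible $f$, $y\in\R^d$ and $r>0$, Poisson's formula reads
\begin{equation}\label{poisson}
\sum_{x\in\Gamma^\perp}f\Big(\frac{x+y}r\Big)
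=Vr^d\sum_{\xi\in\Gamma}\wh f(r\xi)\cos(\xi\cdot y).
\end{equation}

\begin{lemma}\label{upper}
If the average of $\cos(\xi\cdot y)$ over the minimal vectors of $\Gamma$ is
$2p-1$ for some $y$, then $\eps_n\le p$.
\end{lemma}
\prf
Let $t$ be small and $r=1+pt$. Add (\ref{poisson}) for $f_t$ with shift $0$ to
(\ref{poisson}) for $h_t$ with shift $y$. The left side is at least $f_t(0)$.
In the sum on the right, $\xi=0$ contributes $1$. The minimal vectors
contribute at most $Ct^{3/2}$, by (\ref{edge}). The other terms are
nonpositive. So $U(t)\le V(1+pt)^d+O(t^{3/2})$.
\eprf

Write the optimizer of theorem~\ref{magic} as $\wh f_*$, normalized by
$\wh f_*(0)=1$. Then $f_*\ge0$ and $f_*(0)=V$. Let $Z$ be the set of zeros of
$\wh f_*$ in $(1,\infty)$. By (\ref{poisson}) with $y=0$ and $r=1$, $f_*$
vanishes on $\Gamma^\perp\setminus0$ and $\wh f_*$ vanishes on
$\Gamma\setminus0$. By the sign conditions, all these zeros are at least
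double, except possibly that of $\wh f_*$ at radius $1$. Differentiating
(\ref{poisson}) at $r=1$ now gives $\wh f_*'(1)=-d/\kappa$.

\begin{lemma}\label{lower}
Let $g,h\ge0$ be radial Schwartz functions such that $\wh h(1)>0$, and
$\wh g+|\wh h|\le0$ on $Z$. Then
\[
2\eps_n\kappa\,\wh h(1)\ \ge\ \kappa\wh h(1)-\wh h(0)
+\frac{g(0)}V-\wh g(0)-\kappa\wh g(1).
\]
\end{lemma}
\prf
Fix $\delta>0$ and put $g_1=g+\delta q$. Consider the pair $(f_*+tg_1,\,th)$
for small $t>0$. Choose $r_0<1<r_1$ with $\wh f_*'<0$ on $[r_0,r_1]$.

The set of $r\ge r_1$ at which $\wh g_1+|\wh h|\ge0$ is compact, because
$\wh q$ is negative and decays only polynomially. This set is disjoint from
$Z$. So for small $t$ both constraints hold on $[r_1,\infty)$. On $[r_0,r_1]$
the two functions $\wh f_*+t(\wh g_1\pm\wh h)$ are decreasing, with zeros
\[
a=1+\frac{t\kappa}d(\wh g_1+\wh h)(1)+o(t),\qquad
b=1+\frac{t\kappa}d(\wh g_1-\wh h)(1)+o(t).
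\]
Thus the pair is $(a,b)$-feasible, and $a>b$. By (\ref{derivative}),
\[
\frac{V+tg_1(0)}{1+t\wh g_1(0)+t\wh h(0)}\le b^d\,U\Big(\frac ab-1\Big)
=V\Big(1+t\kappa(\wh g_1-\wh h)(1)+2t\eps_n\kappa\wh h(1)+o(t)\Big).
\]
Compare the coefficients of $t$, and let $\delta\to0$.
\eprf

The two bounds meet because of the following functions, which we construct in
the next section.

\begin{proposition}\label{holes}
There are nonnegative radial Schwartz functions $h$ as follows.
\begin{enumerate}
\item[(a)] On $\R^8$: $\wh h(0)=16\,\wh h(1)>0$, and $\wh h(\sqrt m)=0$ for all
integers $m\ge2$.
\item[(b)] On $\R^2$: $\wh h(0)=3\,\wh h(1)>0$, and $\wh h(\sqrt m)=0$ for all
integers $m\ge3$ with $m\not\equiv2\pmod3$.
\end{enumerate}
\end{proposition}

\prfof{proposition~\ref{parity}}
The hexagonal lattice has a character that takes the values $e^{\pm2\pi i/3}$
on its six minimal vectors. The character of $E_8$ with kernel $D_8$ equals
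$1$ on $112$ minimal vectors and $-1$ on the other $128$. The averages are
$-\frac12$ and $-\frac1{15}$. By lemma~\ref{upper}, $\eps_3\le\frac14$ and
$\eps_9\le\frac7{15}$.

By theorem~\ref{magic}, the transforms in proposition~\ref{holes} vanish on
$Z$. Lemma~\ref{lower} with $g=0$ gives
\[
\eps_3\ge\frac12\Big(1-\frac36\Big)=\frac14,\qquad
\eps_9\ge\frac12\Big(1-\frac{16}{240}\Big)=\frac7{15}.
\]

For $d=24$, let $r=\sqrt{3/2}$ and $g(x)=h(x)=r^{24}f_*(rx)$. Then
$\wh h(0)=1$, and $\wh h\le0$ on $[r,\infty)\supset Z$. By (\ref{poisson}),
$r^{24}V=h(0)\le V(1+\kappa\wh h(1))$, so $\wh h(1)>0$. Lemma~\ref{lower} gives
$2\eps_{25}\kappa\wh h(1)\ge r^{24}-2>0$.
\eprf

\section{Two extremal functions}\label{secmagic}
We use Viazovska's contour integrals \cite{V}. As in \cite{HMR}, we state the
condition on the integrand as a functional equation in the modular variable
$\lambda$. In this section
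$\mathcal FH(\xi)=\int H(x)e^{-2\pi ix\cdot\xi}dx$, which differs from $\wh H$
by a dilation.

Let $\vt_2,\vt_3,\vt_4$ be the theta constants with nome $e^{\pi iz}$, and let
$\lambda=\vt_2^4/\vt_3^4=1-\vt_4^4/\vt_3^4$. The shift $z\mapsto z\pm1$
exchanges $\vt_3$ and $\vt_4$, and multiplies $\vt_2^2$ by $\pm i$. The map
$z\mapsto-1/z$ sends $(\vt_2^2,\vt_3^2,\vt_4^2)$ to
$(z/i)(\vt_4^2,\vt_3^2,\vt_2^2)$. Let $D$ be the ideal quadrilateral with
vertices $-1,0,1,\infty$. Then $\lambda$ maps the right and left halves of $D$
onto the upper and lower half-planes, the imaginary axis onto $(0,1)$, and
each vertical side onto $(-\infty,0)$. Also $\lambda\sim16e^{\pi iz}$ at
$\infty$.

\begin{lemma}\label{contour}
Let $(d,\alpha,\beta,B)$ be $(8,0,\frac\pi2,0)$ or
$(2,\frac{2\pi}3,\frac\pi3,1)$. Let $w$ be holomorphic in
$\mathbb C\setminus(-\infty,0]$, real on the positive axis, and continuous up
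to each side of the negative axis. Assume that
$w(\lambda)=O(\log\frac1{|\lambda|})$ at $0$, that
$w(\lambda)=O(|\lambda|^{(6-d)/4})$ at $\infty$, and that for $t>0$ and
$y=1+t$,
\begin{equation}\label{FE}
2\,{\rm Re}\big(e^{i\alpha}w(-t+i0)\big)
=2y^{-d/4}\,w(t/y)-B\,(t/y)^{1/2}\,w(y).
\end{equation}
Put $\psi=\vt_3^{2-d}\vt_4^2\,w(\lambda)$. Then
\begin{equation}\label{H}
H(x)=\big(2-2\cos(\pi|x|^2-\alpha)\big)
\int_0^\infty\psi(i\tau)e^{-\pi\tau|x|^2}d\tau\qquad(x\ne0)
\end{equation}
extends to a Schwartz function on $\R^d$. Moreover, $\mathcal FH(\xi)=0$
whenever $|\xi|>1$ and $2\cos(\pi|\xi|^2-\beta)=B$.
\end{lemma}
\prf
Put $\phi=\vt_2^{2-d}\vt_4^2\,w(1/\lambda)$, and write
$g^S(z)=(z/i)^{d/2-2}g(-1/z)$. Both $\psi$ and $\phi$ are holomorphic in $D$
and continuous up to its vertical sides. We have
\[
\psi^S=\vt_3^{2-d}\vt_2^2\,w(1-\lambda),\qquad
\phi^S=\vt_4^{2-d}\vt_2^2\,w\big(1/(1-\lambda)\big).
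\]
These decay exponentially at $\infty$. So $\psi$ and $\phi$ are
$O(e^{-c/|z|})$ as $z\to0$ in $D$.

In the right half of $D$ (upper signs) and in the left half (lower signs),
the functions $(\psi(\cdot\pm1))^S$ and $(\pm i)^{1-d/2}\phi(\cdot\mp1)$ both
equal $\vt_2^{2-d}\vt_3^2\,w(1-1/\lambda)$. Since
$e^{i(\alpha+\beta)}=-i^{d/2-1}$,
\begin{equation}\label{side}
e^{\pm i\alpha}\big(\psi(\cdot\pm1)\big)^S=-e^{\mp i\beta}\phi(\cdot\mp1).
\end{equation}
By continuity, this holds on the imaginary axis too. On that axis we also have
\begin{equation}\label{axis}
2\psi-\sum_\pm e^{\pm i\alpha}\psi(\cdot\pm1)=B\phi^S,\qquad
B\phi-\sum_\pm e^{\pm i\beta}\phi(\cdot\pm1)=2\psi^S.
\end{equation}
Indeed, the first identity is (\ref{FE}) with $y=\vt_3^4/\vt_4^4$, multiplied
by $\vt_4^{2-d}\vt_3^2$. The second follows from it by applying $S$ and using
(\ref{side}).

Let $e_z=e^{\pi iz|x|^2}$, and define $H$ by
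\[
iH=2\int_0^i\psi\,e_z\,dz-\sum_\pm e^{\pm i\alpha}\int_{\mp1}^i\psi(z\pm1)e_z\,dz
+B\int_i^{i\infty}\phi^Se_z\,dz.
\]
The middle integrals run along the unit circle, and the others along the
imaginary axis. The coefficients of $e_z$ decay exponentially at the cusps, so
$H$ is a Schwartz function. We have $\mathcal Fe_z=(z/i)^{-d/2}e_{-1/z}$. Hence
$\mathcal F$ takes $\int g\,e_z\,dz$ to $-\int g^Se_z\,dz$, taken over the
image of the path under $z\mapsto-1/z$. By (\ref{side}),
\[
i\,\mathcal FH=B\int_0^i\phi\,e_z\,dz
-\sum_\pm e^{\pm i\beta}\int_{\mp1}^i\phi(z\pm1)e_z\,dz
+2\int_i^{i\infty}\psi^Se_z\,dz.
\]
In each formula, substitute (\ref{axis}) into the last integral, and move the
resulting paths from $\mp1$ to $i\infty$ onto vertical lines. At $\infty$ we
have $\psi=O({\rm Im}\,z)$ and $\phi=O(e^{\pi\,{\rm Im}\,z})$. So this step is
valid for $x\ne0$ and for $|\xi|>1$, respectively. It gives (\ref{H}) and
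\[
\mathcal FH(\xi)=\big(B-2\cos(\pi|\xi|^2-\beta)\big)
\int_0^\infty\phi(i\tau)e^{-\pi\tau|\xi|^2}d\tau\qquad(|\xi|>1),
\]
which proves the lemma.
\eprf

\prfof{proposition~\ref{holes}(a)}
With $\zeta=1-\lambda$, let
\[
w(\lambda)=\int_0^1\frac{2(1+v^2)}{1-\zeta v^2}\,dv=\frac{\ell(\zeta)-2}\zeta,
\qquad
\ell(\zeta)=\frac{1+\zeta}{\sqrt\zeta}\log\frac{1+\sqrt\zeta}{1-\sqrt\zeta}.
\]
The integral shows that $w$ is holomorphic in the slit plane and positive on
$(0,1)$. The closed form gives the boundary values and the growth conditions.
It also gives ${\rm Re}\,\ell(y\pm i0)=\ell(1/y)$ for $y>1$, which is
(\ref{FE}). So lemma~\ref{contour} yields a nonzero $H\ge0$ that vanishes for
$|x|^2=2,4,6,\ldots$, while $\mathcal FH$ vanishes for $|\xi|^2=2,3,4,\ldots$.

In the usual coordinates, the vectors of $\sqrt2\,(E_8+(1,0,\ldots,0))$ have
positive even squared lengths. Poisson summation over this coset gives
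$0=\mathcal FH(0)+(112-128)\mathcal FH(1)$. Also $\mathcal FH(0)=\int H>0$. A
dilate of $H$ is the required function.
\eprf

In the plane we solve (\ref{FE}) by a Hilbert space argument.

\begin{lemma}\label{planar}
For $d=2$ there is a function $w$ satisfying the assumptions of
lemma~\ref{contour}, with $w(\lambda)\ge\lambda^{2/3}-\frac12\lambda^{1/3}$ for
$0<\lambda<1$.
\end{lemma}
\prf
Throughout, $y=1+t$. For a real function $\rho$ on $(0,\infty)$ write
$\tilde\rho(\lambda)=\int_0^\infty\frac{\rho(t)}{t+\lambda}dt$. We look for
$w=\lambda^{5/6}\tilde\rho(\lambda)$. For smooth $\rho$ we have
${\rm Im}\,\tilde\rho(-t+i0)=-\pi\rho(t)$. Since $e^{i\alpha}e^{5\pi i/6}=-i$,
equation (\ref{FE}) becomes
\begin{equation}\label{IE}
\rho=K_1\rho-K_2\rho,\qquad
K_1\rho(t)=\frac{(y/t)^{1/3}}{2\pi}\,\tilde\rho(y),\qquad
K_2\rho(t)=\frac{y^{-4/3}}\pi\,\tilde\rho(t/y).
\end{equation}
Let $\rho_0=t^{-1/6}/2\pi$, so that $\tilde\rho_0=\lambda^{-1/6}$, and put
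$\rho=\rho_0+r$. We have to solve
\[
(I-K_1+K_2)r=r_0,\qquad r_0=K_1\rho_0-K_2\rho_0-\rho_0 .
\]
We do so in the real space $L^2((0,\infty),y^{1/3}dt)$, using three estimates.

First,
\[
\br{K_2r,r'}=\frac1\pi\iint\frac{r(v)r'(t)}{t+v+tv}\,dv\,dt.
\]
So $K_2$ is bounded, by Hilbert's inequality. Expanding the kernel in a
geometric series, we get
\[
\br{K_2r,r}=\frac1\pi\sum_{j\ge0}c_j^2,\qquad
c_j=\int_0^\infty r(t)\,y^{-j-1}dt.
\]

Second,
\[
4\pi^2\|K_1r\|^2=\int_0^\infty(t^{1/3}+t^{-2/3})
\Big(\int_1^\infty\frac{r(v-1)}{t+v}\,dv\Big)^2dt.
\]
The kernel $(t/v)^{1/6}/(t+v)$ has norm
$\int_0^\infty\frac{v^{-2/3}}{1+v}dv=2\pi/\sqrt3$ on $L^2(0,\infty)$
\cite[Theorem 319]{HLP}. So the term with $t^{1/3}$ is at most
$\frac{4\pi^2}3\|r\|^2$. By Cauchy--Schwarz, the other term is at most
$\|r\|^2$ times
\[
\int_1^\infty\!\!\int_0^\infty\frac{v^{-1/3}t^{-2/3}}{(t+v)^2}\,dt\,dv
=\frac{4\pi}{3\sqrt3}<3.
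\]
Hence $\|K_1\|^2\le\frac13+\frac3{4\pi^2}<\frac49$.

Third, the substitution $\sigma=t/y$ gives
$4\pi^2\|r_0\|^2=\int_0^1(X-Y)^2d\sigma$, where
\[
X=\frac{\sigma^{-1/3}-\sigma^{-1/6}}{1-\sigma},\qquad
Y=2\sigma^{-1/6}(1-\sigma)^{1/6}.
\]
A beta integral gives $\int Y^2=\frac{8\pi}{3\sqrt3}$. Next,
$\int XY\ge2\int_0^1(\sigma^{-1/2}-\sigma^{-1/3})d\sigma=1$. Finally, with
$\sigma=v^6$,
\[
\int X^2=\int_0^1\frac{6v\,dv}{(1+v+\cdots+v^5)^2}
\le\int_0^1\frac{6v\,dv}{(1+v+v^2)^2}=2-\frac{2\pi}{3\sqrt3}.
\]
Therefore $4\pi^2\|r_0\|^2\le2\pi/\sqrt3$.

The operator $I-K_1+K_2$ is bounded and coercive. By the Lax--Milgram theorem
a solution $r$ exists, and
\[
\frac13\|r\|^2+\frac1\pi\sum c_j^2\le\br{r_0,r}
\le\frac13\|r\|^2+\frac34\|r_0\|^2.
\]
So $\sum c_j^2\le\sqrt3/8<\frac14$. For $0<\lambda<1$ we have
$\tilde r(\lambda)=\sum c_j(1-\lambda)^j$, and Cauchy--Schwarz gives
$|\tilde r(\lambda)|\le\frac12\lambda^{-1/2}$. This is the claimed lower bound
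on $w$.

It remains to check regularity. For ${\rm Re}\,\lambda>0$, Cauchy--Schwarz
gives
\begin{equation}\label{growth}
|\tilde\rho(\lambda)|\le C(|\lambda|^{-1/2}+|\lambda|^{-1/6}).
\end{equation}
If ${\rm Re}\,t>0$, then $y$ and $t/y$ also have positive real parts. So by
(\ref{IE}), $\rho$ extends holomorphically to ${\rm Re}\,t>0$, with
$|\rho(t)|\le C(|t|^{-1/2}+|t|^{-1/6})$. Rotate the ray of integration in
$\tilde\rho$ by $\pm\pi/4$. This shows that $\tilde\rho$ is continuous up to
each side of the negative axis, and that (\ref{growth}) holds for
$|\arg\lambda|\le\pi$. Thus (\ref{FE}) holds for every $t>0$, and
$|w|\le C(|\lambda|^{1/3}+|\lambda|^{2/3})$.
\eprf

\prfof{proposition~\ref{holes}(b)}
Apply lemma~\ref{contour} to the function $w$ of lemma~\ref{planar}. Along
$z=i\tau$ we have $d\lambda/d\tau=-\pi\lambda\vt_4^4$. So the integral in
(\ref{H}) is at least
\[
\frac1\pi\int_0^1\Big(\lambda^{-1/3}-\frac12\lambda^{-2/3}\Big)\,
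\frac{e^{-\pi\tau|x|^2}}{\vt_4(i\tau)^2}\,d\lambda.
\]
The first factor has integral zero and changes sign once, from negative to
positive. The second factor is strictly increasing in $\lambda$, since $\tau$
decreases with $\lambda$ and $\vt_4(i\tau)$ increases with $\tau$. Hence the
integral is positive. So $H$ is nonnegative and nonzero.

The function $H$ vanishes for $|x|^2\in\frac23+2\mathbb Z$. Its transform
vanishes for $|\xi|^2=\frac23m$ with $m\ge3$ and $m\not\equiv2\pmod3$. Let
$A_2$ be the hexagonal lattice with minimal squared length $2$, and let $x_0$
be a minimal vector of its dual $A_2^*$. The squared lengths in $A_2+x_0$ lie
in $\frac23+2\mathbb Z$. Those in $A_2^*$ have the form $\frac23m$ with
$m\not\equiv2\pmod3$. Poisson summation over $A_2+x_0$ gives
\[
0=\mathcal FH(0)+6\cos\frac{2\pi}3\cdot\mathcal FH\big(\sqrt{2/3}\big).
\]
Since $\mathcal FH(0)=\int H>0$, a dilate of $H$ is the required function.
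\eprf

\end{document}
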